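\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hhline,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\dP}{\,d\mathbb{P}_{\bm{X}}(\bm{x})}

\begin{document}

\title{Dirac Delta Regression without Equicontinuity:\\ A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dirac Delta Regression (DDR) recovers a conditional density by running one regression for each outcome value. Strobl and Visweswaran bounded its integrated squared error by $o_p(1)+Ch^4$, where $h$ is the bandwidth. Their argument however passes through stochastic equicontinuity and uniform convergence, although the conclusion concerns only an integral. We give a half-page proof that needs neither notion and no lemmas. The proof factors the regression error into a part that is bounded in probability and a part whose expectation vanishes. It establishes the full theorem with the smallest constant valid on all intervals, and it repairs a step in the original bias calculation. It also shows that the smoothness assumption on the regression error can be replaced by boundedness.
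\end{abstract}

\noindent\textbf{Keywords:} Conditional Density Estimation, Consistency, Truncation, Bounded Convergence

\section{The Problem} \label{sec_intro}

A \textit{conditional density} $f(z|\bm{x})$ describes how an outcome is distributed among patients with covariates $\bm{x}$. The DDR algorithm of \citet{Strobl19} estimates its value at $z$ by passing the outcome through a kernel of width $h$ centered at $z$ and regressing the result on the covariates. Their main theorem converts consistency of these separate regressions into a guarantee for the whole curve: on any finite interval $[a,b]$, the integrated squared error is at most $o_p(1)+Ch^4$.

The term $Ch^4$ is the familiar bias of kernel smoothing. The difficulty lies in the other term. Let $Q_n(z)$ be the squared error of the regression at $z$ with $n$ samples. We know that $Q_n(z)=o_p(1)$ for each $z$, and we want $\int_a^b Q_n(z)\,dz=o_p(1)$. It is tempting to take expectations, but the assumptions do not give $Q_n(z)$ a finite mean. The original proof instead establishes the stronger claim $\sup_{z\in[a,b]}Q_n(z)=o_p(1)$, which requires controlling the oscillations of $Q_n$.

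\begin{tcolorbox}
We avoid this detour with the identity
$$Q_n(z)=\max\{Q_n(z),1\}\cdot\min\{Q_n(z),1\}.$$
The first factor has an $O_p(1)$ bound that comes out of the integral. The second factor lies in $[0,1]$, so we may take its expectation after all.
\end{tcolorbox}

\noindent Section \ref{sec_design} explains the argument, and Section \ref{sec_theory} states the theorem. The examples in Section \ref{sec_ex} show that the argument (a) applies even when uniform convergence fails and (b) corrects the constant in the original proof.

\section{Related Work} \label{sec_related}

Regression on a kernel-transformed outcome goes back to \citet{Fan96}, who used local polynomials. More recently, \citet{Reisach25} fitted such targets with a single least squares regression and bounded the excess risk under a covering number condition. These analyses however concern particular regressors, whereas the DDR theorem treats the regressor as a black box.

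The only earlier proof of that theorem known to us is the one in \citet{Strobl19}. It defines stochastic equicontinuity and then chains four lemmas, which lead from a derivative bound to equicontinuity, to uniform consistency, and finally to consistency of the integral. Two of them are quoted without proof from \citet[Lemmas 2.8 and 2.9]{Newey94}. One can shorten the chain by quoting a uniform convergence criterion outright or by arguing on a finite grid. Either shortcut still rests on comparing $Q_n$ at nearby points.

Our ingredients are classical. Combining Fubini's theorem with dominated convergence to integrate random functions is associated with \citet{Glick74} in density estimation. Related results appear in \citet{Cremers86} and in Gill's dominated convergence lemma for convergence in probability \citep[Section II.5]{Andersen93}. The factorization above is a direct way to carry out that idea, and we invoke none of these results. For the bias, we use the textbook Taylor argument (\citealp[Chapter 24]{Vaart98}; \citealp[Section 1.2]{Tsybakov09}), as does the original proof. We arrange it as an average of shifts of the second derivative, in the spirit of \citet{Bretagnolle79}, and claim no novelty for it.

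The contribution of this note is thus a proof of the DDR theorem that (1) replaces the definition and all four lemmas by one inequality, (2) relies only on calculus and basic integration, and (3) asks less of the regressor. Table \ref{table_comp} compares the two proofs.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{lcccc}
\hhline{=====}
 & Equicontinuity & Uniform convergence & Lemmas (quoted) & Taylor's formula\\ \hline
Original proof & \checkmark & \checkmark & 4 (2) & \checkmark\\
This proof & & & 0 (0) & \checkmark\\
\hhline{=====}
\end{tabular}
\caption{Tools that each proof requires.} \label{table_comp}
\end{table}

\section{Proof Design} \label{sec_design}

\subsection{Setup}

Fix a treatment $t$. Write $Y=Y(t)$ for its real-valued outcome, $\bm{X}$ for the covariates, and $f(z|\bm{x})$ for the conditional density of $Y$. Given a kernel $K$ and $h>0$, the regression at $z$ targets
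$$g_h(z|\bm{x})=\mathbb{E}\Big[\frac1h K\Big(\frac{z-Y}{h}\Big)\,\Big|\,\bm{X}=\bm{x}\Big].$$
The substitution $u=(z-y)/h$ turns this into
\begin{equation} \label{eq_target}
g_h(z|\bm{x})=\int K(u)\,f(z-hu|\bm{x})\,du.
\end{equation}
Let $\widehat g_h(z|\bm{x})$ be an estimate of $g_h(z|\bm{x})$ from $n$ samples, with error
$$Q_n(z)\triangleq\int\big|\widehat g_h(z|\bm{x})-g_h(z|\bm{x})\big|^2\dP.$$
As usual, densities and estimates are jointly measurable in their arguments, including the data. Primes denote derivatives in $z$. The symbols $o_p$ and $O_p$ refer to $n\to\infty$ with $h$ fixed, as in the original theorem. We also write
$$\|\varphi\|_{[a,b]}^2\triangleq\int_a^b\!\int|\varphi(z|\bm{x})|^2\dP\,dz,$$
and we drop the subscript when $z$ ranges over all of $\mathbb{R}$.

\subsection{Truncation \& Translation}

The triangle inequality separates the loss into a \textit{variance} part and a \textit{bias} part:
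\begin{equation} \label{eq_split}
\|\widehat g_h-f\|_{[a,b]}\le\Big(\int_a^b Q_n(z)\,dz\Big)^{1/2}+\|g_h-f\|.
\end{equation}
We treat the variance by truncation. If $M_n\geq\max\{Q_n(z),1\}$ on $[a,b]$, then the identity of Section \ref{sec_intro} gives $Q_n(z)\le M_n\min\{Q_n(z),1\}$. The expected integral of $\min\{Q_n(z),1\}$ depends only on the law of $Q_n(z)$ at each single $z$. Once $M_n$ is in hand, the relation between different regressions therefore plays no role.

We treat the bias by translation. Taylor's formula expresses $g_h-f$ as $h^2$ times a mixture of shifts of $f''$. All of these shifts have the same norm on the whole line, which is why Equation \eqref{eq_split} measures the bias there.

\section{Theory} \label{sec_theory}

We work under the four assumptions of \citet{Strobl19}, numbered as in their paper. The first two concern the regressor.

\begin{assumption} \label{a_reg}
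For each $h>0$ and each $z$, we have $Q_n(z)=o_p(1)$.
\end{assumption}

\begin{assumption} \label{a_deriv}
The map $z\mapsto Q_n(z)$ is differentiable, with $\sup_z|Q_n'(z)|=O_p(1)$.
\end{assumption}

\noindent The other two concern the kernel and the true density, and they enter only through the bias.

\begin{assumption} \label{a_kernel}
$K$ is a probability density with mean zero and variance $\sigma^2<\infty$.
\end{assumption}

\begin{assumption} \label{a_density}
Each map $z\mapsto f(z|\bm{x})$ has two continuous derivatives, and $\|f''\|<\infty$.
\end{assumption}

The following is Theorem 1 of \citet{Strobl19} with an explicit constant.

\begin{theorem} \label{thm_main}
Suppose that Assumptions \ref{a_reg}--\ref{a_density} hold, and set $C=\sigma^4\|f''\|^2/4$. Then, for all $h>0$ and $a<b$,
$$\int_a^b\!\int\big|\widehat g_h(z|\bm{x})-f(z|\bm{x})\big|^2\dP\,dz\le o_p(1)+Ch^4.$$
\end{theorem}

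\noindent Appendix \ref{sec_proof} contains the entire proof. The constant is free of $n$ and $h$, as the original statement requires, and it is also free of $a$ and $b$.

The proof uses Assumption \ref{a_deriv} only to obtain the weaker condition
\begin{equation} \label{eq_envelope}
\max\{Q_n(z),1\}\le M_n\ \text{ for all } z\in[a,b],\qquad M_n=O_p(1).
\end{equation}
With a bounded kernel, such as the Gaussian, clipping the predictions enforces this condition.

\begin{corollary} \label{cor_clip}
Suppose that $K\le\kappa$ for a constant $\kappa$. Under Assumptions \ref{a_reg}, \ref{a_kernel} and \ref{a_density} alone, the bound of Theorem \ref{thm_main} holds for the estimate $\min\{\max\{\widehat g_h,0\},\kappa/h\}$.
\end{corollary}

\noindent Clipping has no effect on a regressor that returns convex combinations of its responses, such as $k$-nearest neighbors. Those regressors thus do not need Assumption \ref{a_deriv} when $K$ is bounded. The short argument also loses nothing in the constant.

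\begin{proposition} \label{prop_sharp}
Under Assumptions \ref{a_reg}--\ref{a_density}, no constant smaller than $C$ makes the bound of Theorem \ref{thm_main} true for all $h>0$ and $a<b$.
\end{proposition}

\noindent We verify both supplements in Appendix \ref{sec_extra}. Theorem \ref{thm_main} depends on neither.

\section{Examples} \label{sec_ex}

\subsection{Boundedness \& Uniform Convergence}

Let $[a,b]=[0,1]$, and let $\psi$ be a non-zero smooth function with compact support in $(0,1)$. Consider the artificial estimate $\widehat g_h(z|\bm{x})=g_h(z|\bm{x})+c_n\psi(nz)$. At each fixed $z$, the error $Q_n(z)=c_n^2\psi(nz)^2$ is zero for all large $n$, so Assumption \ref{a_reg} holds.

If $c_n=1$, then Condition \eqref{eq_envelope} holds and our proof applies. Yet $\sup_{z\in[0,1]}Q_n(z)=\max\psi^2$ for every $n$, so no argument through uniform consistency covers this case. If $c_n=n$, then $\int_0^1Q_n(z)\,dz=n\int\psi^2\to\infty$, and the loss diverges. Assumption \ref{a_deriv} can therefore be weakened but not simply deleted.

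\subsection{The Bias Constant}

The original proof replaces $f''(z-shu|\bm{x})$ by $f''(z|\bm{x})$ before integrating over $z$, and it arrives at the constant $\frac23\sigma^4\|f''\|_{[a,b]}^2$. That replacement is justified only after integrating over the whole line, and the resulting constant can be too small.

To see this, let $K$ be Gaussian and let $f(z|\bm{x})=p(z)$, where $p$ is a smooth, compactly supported density that equals its maximum throughout $[a,b]$. Take $\widehat g_h=g_h$. All four assumptions hold, and $\|f''\|_{[a,b]}=0$. Equation \eqref{eq_target} however gives $g_h<\max p=f$ on $[a,b]$, so the loss is a positive number that does not change with $n$. The original \textit{statement} is unaffected, because it leaves $C$ unspecified.

\section{Conclusion}

We proved the consistency theorem for DDR from one truncation and one Taylor expansion. Pointwise consistent regressions have a vanishing integrated error as soon as their errors share a bound that is $O_p(1)$. Dispensing with equicontinuity thus shortens the proof and also extends the guarantee to regressors whose errors are not smooth in the outcome value.

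\section{Appendix}

\subsection{Proof of Theorem \ref{thm_main}} \label{sec_proof}

\begin{proof}
\textit{Variance.} By the mean value theorem, every $z\in[a,b]$ satisfies
$$\max\{Q_n(z),1\}\le M_n\triangleq1+Q_n(a)+(b-a)\sup_w|Q_n'(w)|,$$
and $M_n=O_p(1)$ by Assumptions \ref{a_reg} and \ref{a_deriv}. Since $q=\max\{q,1\}\min\{q,1\}$, we get
\begin{equation} \label{eq_trunc}
\int_a^bQ_n(z)\,dz\le M_n\int_a^b\min\{Q_n(z),1\}\,dz.
\end{equation}
Assumption \ref{a_reg} says exactly that $\mathbb{E}\min\{Q_n(z),1\}\to0$ for each $z$. The integral on the right therefore has expectation tending to zero, by Tonelli's theorem and bounded convergence. It is thus $o_p(1)$ by Markov's inequality, and $\int_a^bQ_n(z)\,dz\le O_p(1)\,o_p(1)=o_p(1)$.

\medskip
\textit{Bias.} By Assumption \ref{a_density}, Taylor's formula gives
\begin{equation} \label{eq_taylor}
f(z-hu|\bm{x})-f(z|\bm{x})+huf'(z|\bm{x})=h^2u^2\int_0^1(1-s)f''(z-shu|\bm{x})\,ds.
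\end{equation}
Integrate against $K(u)\,du$. The left side becomes $g_h(z|\bm{x})-f(z|\bm{x})$ by Equation \eqref{eq_target} and Assumption \ref{a_kernel}. The measure $d\mu=(1-s)u^2K(u)\,ds\,du$ on $[0,1]\times\mathbb{R}$ has mass $\sigma^2/2$, so the Cauchy--Schwarz inequality yields
$$\big|g_h(z|\bm{x})-f(z|\bm{x})\big|^2\le h^4\Big(\int|f''(z-shu|\bm{x})|\,d\mu\Big)^2\le\frac{\sigma^2h^4}{2}\int|f''(z-shu|\bm{x})|^2\,d\mu.$$
Now integrate over $\bm{x}$ and all $z\in\mathbb{R}$ using Tonelli's theorem. Every shift of $f''$ has norm $\|f''\|$, so $\|g_h-f\|^2\le(\sigma^2/2)^2h^4\|f''\|^2=Ch^4$.

\medskip
The triangle inequality \eqref{eq_split} now gives
$$\|\widehat g_h-f\|_{[a,b]}^2\le\big(o_p(1)+\sqrt{C}\,h^2\big)^2=o_p(1)+Ch^4,$$
which is the claim.
\end{proof}

\subsection{Extra Results} \label{sec_extra}

\begin{proof}[Proof of Corollary \ref{cor_clip}]
The target $g_h$ takes values in $[0,\kappa/h]$, so clipping to this interval cannot move an estimate away from $g_h$. The error of the clipped estimate at $z$ is thus at most $\min\{Q_n(z),\kappa^2/h^2\}$. It satisfies Assumption \ref{a_reg}, and the proof above applies with $M_n=1+\kappa^2/h^2$.
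\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_sharp}]
Suppose that the bound holds with a constant $C'$ for all $h>0$ and $a<b$. Since $\|\widehat g_h-g_h\|_{[a,b]}=o_p(1)$, the loss converges in probability to $\|g_h-f\|^2_{[a,b]}$. This number is therefore at most $C'h^4$. Letting $[a,b]$ grow to $\mathbb{R}$ gives $C'\ge h^{-4}\|g_h-f\|^2$ for every $h>0$.

It remains to check the classical limit $h^{-4}\|g_h-f\|^2\to C$ as $h\to0^+$. The bias step shows that $\int|f''(z-shu|\bm{x})|\,d\mu$ is finite for almost every $(z,\bm{x})$. At such points, Equation \eqref{eq_taylor} gives $g_h-f=h^2\int f''(z-shu|\bm{x})\,d\mu$. Applying Cauchy--Schwarz and Tonelli as before, we obtain
$$\Big\|\frac{g_h-f}{h^2}-\frac{\sigma^2}{2}f''\Big\|^2\le\frac{\sigma^2}{2}\int\big\|f''(\cdot-shu|\cdot)-f''\big\|^2\,d\mu.$$
The integrand is at most $4\|f''\|^2$, and it tends to zero with $h$ because translation is continuous in $L^2$. Bounded convergence gives the limit, and hence $C'\ge C$.
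\end{proof}

\end{document}
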